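# Nearly Quadratic Lower Bounds for the Weighted Springy FOCUS Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

The WeightedSpringyFocus constraint confines the high values of $n$ variables to a few intervals of small total length, each of which may contain some low values. We prove two worst-case lower bounds on its complete filtering, already for Boolean variables. First, a decomposition into clauses, or into constraints of bounded arity and domain size, needs size $\Omega(n^2/\log^6 n)$. Second, under the Strong Exponential Time Hypothesis, no propagator runs in $O(n^{2-\varepsilon})$ time down a branch of the search tree. The hard instances allow only $O(\log n)$ intervals. For such Boolean instances we show that the exponent 2 is attained in both cases.

## 1 Introduction

A solver rarely filters a constraint only once. It does so after every decision, and it pays to reuse earlier work. One way is to write an incremental propagator. Another is to decompose the constraint into small pieces that wake up only when needed. We study the limits of both approaches for the most general member of the FOCUS family.

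FOCUS [Petit, 2012] groups the high values of a sequence $X=[x_0,\dots,x_{n-1}]$ into few intervals. Narodytska, Petit, Siala and Walsh [2013] introduced SpringyFocus, which admits low values inside an interval, and WeightedFocus, which bounds the total length. They combined the two as follows.

**Definition 1** ([Narodytska et al., 2013]). Let $y_c,z_c$ be variables and $k,len,h$ be integers with $len\le n$ and $0<h<len-1$. WeightedSpringyFocus$(X,y_c,len,h,k,z_c)$ holds iff there is a set of disjoint intervals of indices such that: **(1)** there are at most $y_c$ intervals; **(2)** they contain every $i$ with $x_i>k$; **(3)** each contains at most $h$ values $\le k$; **(4)** each has length at most $len$, and begins and ends with a value $>k$; **(5)** their total length is at most $z_c$.

If the intervals are rentals of a machine, then $y_c$ bounds the number of rentals, $h$ the idle days in each, and $z_c$ the days paid for. Throughout, WSF denotes the case where $x_i\in\{0,1\}$, $k=0$, and $y_c,z_c$ are fixed to integers $y\ge1$ and $z\ge0$. Here bounds consistency coincides with domain consistency (DC). Lower bounds for WSF apply to the general constraint.

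Narodytska et al. give a complete propagator that takes $O(n\max(z_c))$ time per call, hence $O(n^3)$ down a branch of WSF. They also describe decompositions based on cost-Regular and on Gcc. This leaves room for a complete decomposition of nearly linear size, or for a propagator that spends nearly linear time on a whole branch. We prove three results.

- For some parameters with $y=O(\log n)$, every decomposition of bounded arity and domain size that achieves DC has size $\Omega(n^2/\log^6 n)$. No complexity assumption is needed (Theorem 1).
- Under the Strong Exponential Time Hypothesis (SETH), DC cannot be maintained in $O(n^{2-\varepsilon})$ time down a branch. This holds even after polynomial precomputation from the parameters, with $y$ a sufficiently large constant (Theorem 2).
- WSF has a complete decomposition of size $O(yn^2\log^3 n)$ and a propagator taking $O(yn^2\log n)$ time down a branch (Theorem 3). Neither exponent can therefore be raised when $y=n^{o(1)}$.

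We know of no published lower bound of the form $n^{1+\delta}$, on size or on time, for FOCUS or its generalizations. Bessiere et al. [2009] related decompositions to monotone circuits and deduced a superpolynomial bound for AllDifferent. Their translation loses a polynomial factor, so it does not locate an exponent. For at-most-one, bounds of about $2n$ clauses are known [Kučera et al., 2019; Krapivin et al., 2026]. Berkholz and Verbitsky [2013] bound the speed of arc consistency on whole networks. The closest time bounds are the conditional quadratic ones for partially dynamic shortest paths [Probst Gutenberg et al., 2020; Saha et al., 2024]. Those reductions are free to choose a graph and its weights. Ours has only a line of Boolean variables, on which a weight $u$ occupies $u$ positions.

## 2 Shifting Rows

Both lower bounds come from one construction. Setting a variable to 0 inside an interval uses up one of its $h$ low values. This shifts, all at once, the correspondence between its possible left ends and its possible right ends. We use the total length to make such shifts visible.

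We write domains as a *state*, that is, a word over $\{0,1,*\}$ in which $*$ stands for $\{0,1\}$. An interval is *valid* if it has length at most $len$ and contains at most $h$ letters 0. A *cover* is a set of disjoint valid intervals containing every letter 1. Its *cost* is its total length.

**Lemma 1.** *A state has a solution iff it has a cover with at most $y$ intervals and cost at most $z$.*

*Proof.* The intervals of a solution form such a cover. Conversely, shrink each interval of the cover until it begins and ends with a 1, dropping it if it has none. Then set the covered stars to 1 and the others to 0. ∎

**The construction.** Fix integers $B\ge2$ and $m,e\ge1$, and let $M=B^m$. A *cell with bonus $u$* is a 0, followed by $u$ stars, followed by a 1. A *row* consists of $M$ cells, numbered $M-1,\dots,0$ from left to right. We use three kinds of blocks.

- *Ramp rows* $L_j$ and $L'_j$, for $1\le j\le m$. Cell $c$ has bonus $u_j(c)$ in $L_j$ and $u_j(M-1-c)$ in $L'_j$, where
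$$u_j(c)=\begin{cases}c\bmod B^{m-j+1}&\text{if }B^{m-j}\text{ divides }c,\\ 0&\text{otherwise.}\end{cases}$$
- *Data rows* $T_0,\dots,T_e$. Each cell is either *open*, `0*1`, with bonus 1, or *closed*, `011`, which counts as a cell with bonus 0. A single assignment closes a cell.
- *Spacers* $C_1,\dots,C_e$. The word $C_r$ consists of $M$ copies of `*1`, with the first $s_r$ stars replaced by 0.

Let $\sigma_r=s_1+\dots+s_r$ and $\sigma_0=0$. We always require $\sigma_e<M$. The state is the word
$$1\;L_1\cdots L_m\;\;T_0\,C_1\,T_1\cdots C_e\,T_e\;\;L'_m\cdots L'_1,$$
of length $W$, followed by a *tail* of at least $M+e$ stars. There are $R=2m+e+1$ rows. We set
$$y=R+1,\qquad h=M-1,\qquad len=n,\qquad z=W-R.$$
These parameters depend neither on the $s_r$ nor on which cells are open. The bonuses of a ramp row sum to $M(B-1)/2$. With the shortest tail, we thus have $n=\Theta(M(mB+e))$.

A *selection* picks a cell $c_i$ in the $i$th row from the left, for $i=1,\dots,R$, such that $c_{i+1}\ge c_i+s$, where $s$ is the number of 0s between rows $i$ and $i+1$. Its bonus is the sum of the bonuses of its cells.

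**Lemma 2.** *The state has a solution. The $j$th variable of the tail can take value 1 iff some selection has bonus at least $j$.*

*Proof.* Set the $j$th tail variable to 1, or do nothing if $j=0$. The first and last 1 then span $W+j$ positions. Consider a cover with at most $R+1$ intervals, each beginning and ending with a 1. Call the stretch between two consecutive intervals a *cut*. A cut may be empty. It contains no 1, and so at most one 0.

Together, $i$ intervals and $i-1$ cuts contain at most $ih+i-1<iM$ zeros. The word has at least $RM$ zeros, so there are exactly $R$ cuts. By the same count, the part before the $i$th cut misses a 0 of rows $1,\dots,i$, and the part after it misses a 0 of rows $i,\dots,R$. Hence the $i$th cut lies in row $i$.

An empty cut must separate the two 1s of a closed cell. Moving it onto the 0 of that cell lowers the cost and adds no 0 to any interval. We may therefore assume that the $i$th cut consists of the 0 and the stars of some cell $c_i$ of row $i$.

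For any such choice of cells, the first and last intervals are valid. The interval between cuts $i$ and $i+1$ has $c_i+s+(M-1-c_{i+1})$ zeros, so it is valid iff $c_{i+1}\ge c_i+s$. These covers thus correspond exactly to selections. A selection with bonus $u$ gives cost $W+j-R-u$, which is at most $z$ iff $u\ge j$.

Selections exist because $\sigma_e<M$. The case $j=0$ therefore gives the first claim. ∎

We want to force the inequalities between data rows to be tight. A single row in which cell $c$ has bonus $c$, together with its mirror image, would do this, but would have length $\Theta(M^2)$. The ramp rows have the same effect in much less space.

**Example 1.** For $B=m=2$, the row $L_1$ is `01 0**1 01 01` and $L_2$ is `0*1 01 0*1 01`. Suppose we need $c_1\le c_2\le c$. For $c=0,1,2,3$, the choices $(0,0),(0,1),(2,2),(2,3)$ earn $0,1,2,3$ respectively.

**Lemma 3 (ramp).** *For $0\le c<M$, the maximum of $\sum_j u_j(c_j)$ over $0\le c_1\le\dots\le c_m\le c$ equals $c$.*

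*Proof.* Let $c_j$ be $c$ rounded down to a multiple of $B^{m-j}$. The numbers $u_j(c_j)$ are then the terms of the base-$B$ expansion of $c$, so $c$ is attained.

For any choice, let $P_j=\sum_{i\le j}u_i(c_i)$, with $P_0=0$. We show $P_j\le c_j$ by induction. The number $P_{j-1}$ is a multiple of $B^{m-j+1}$ and is at most $c_j$. Hence $P_{j-1}\le c_j-(c_j\bmod B^{m-j+1})\le c_j-u_j(c_j)$. ∎

We call the $(M+e-\sigma_e)$th variable of the tail the *probe*.

**Lemma 4 (alignment).** *The probe can take value 1 iff there is an $a$ such that, for all $r=0,\dots,e$, cell $a+\sigma_r$ of $T_r$ exists and is open.*

*Proof.* Suppose a selection picks $a$ in $T_0$ and $b$ in $T_e$, so that $b\ge a+\sigma_e$. By Lemma 3, the best bonus from the left ramp rows is $a$. By symmetry, the best from the right ones is $M-1-b$. The data rows give at most $e+1$. The best total is therefore at most $M+e-\sigma_e$. Equality holds iff $b=a+\sigma_e$ and all the selected data cells are open. Finally, $b=a+\sigma_e$ forces the cell of each $T_r$ to be $a+\sigma_r$. Apply Lemma 2. ∎

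## 3 Decompositions

**Definition 2.** A *decomposition* of WSF is a finite-domain constraint network, over $X$ and auxiliary variables, whose solutions project exactly onto those of WSF. It is *complete* if, from every state, enforcing DC on its constraints until a fixpoint achieves DC on WSF. We write $V$ for its number of variable-value pairs, and $w$ for the largest number of such pairs in the scope of one constraint.

The constraints are arbitrary, and the network may have cycles. Bounded arity and domain size give $w=O(1)$. CNF with unit propagation is included: long clauses can be split into ternary ones without hindering propagation, at a constant factor in the number of literals.

**Theorem 1.** *For all large $n$ there are parameters with $y=O(\log n)$ and $len=n$ for which every complete decomposition of WSF satisfies*
$$Vw=\Omega(n^2/\log^6n).$$
*In particular, a complete CNF decomposition has $\Omega(n^2/\log^6 n)$ occurrences of literals. For each fixed $m\ge1$, there are also parameters with $y=2m+3$ for which $Vw=\Omega(n^{2m/(m+1)}/\log^4n)$.*

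Our proof adapts the lower bound method for Boolean sums [Mehlhorn, 1979; Pippenger, 1980]. Like Grinchuk and Sergeev [2011] in their bound for Boolean convolution, we apply it to the translates of a random set. Those results concern circuits that compute all the sums together. Here each state asks for only one sum, so a decomposition might reuse the same variables for different shifts. We show that it cannot do so often, because the shifts are nested states.

**Lemma 5.** *Let $N=\lfloor M/2\rfloor$ and $\tau=\lceil2\log_2M\rceil$. There is a set of integers $A\subseteq[0,N)$ with $|A|\ge N/2$ such that any $\tau$ of the translates $A+t$, $0\le t<N$, have fewer than $\tau^3$ common elements.*

The proof is in Appendix A.

*Proof of Theorem 1.* Take $e=1$, so that $y=2m+3$. Let $M$ be large enough that $N/2\ge\tau^3$. For $0\le t<N$ and $U\subseteq[0,M)$, let $D(t,U)$ be the state in which $s_1=t$, the open cells of $T_0$ are those of $A$, and the closed cells of $T_1$ are those of $U$.

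Let $\mathrm{Rem}(t,U)$ be the set of variable-value pairs absent from the fixpoint reached from $D(t,U)$. By Lemma 2, propagation never fails. Increasing $t$ or $U$ only assigns more variables, so $\mathrm{Rem}(t,U)$ grows with both. Let $p_t$ be the pair consisting of the probe for $s_1=t$ and the value 1. Lemma 4 and completeness give
$$p_t\in\mathrm{Rem}(t,U)\iff A+t\subseteq U.\tag{1}$$

The *core* of a pair $f$ at $t$ is the set of cells that must be closed for $f$ to disappear:
$$K_t(f)=\{c\in[0,M): f\notin\mathrm{Rem}(t,[0,M)\setminus\{c\})\}.$$
Monotonicity and (1) give three facts.

- (a) If $t\le t'$ then $K_{t'}(f)\subseteq K_t(f)$.
- (b) If $f\in\mathrm{Rem}(t,A+t)$ then $K_t(f)\subseteq A+t$.
- (c) $K_t(p_t)=A+t$.

Say that $f$ is *heavy at $t$* if $f\in\mathrm{Rem}(t,A+t)$ and $|K_t(f)|\ge\tau^3$. Let $H_t$ be the set of such pairs. It contains $p_t$.

*A pair is heavy at fewer than $\tau$ values of $t$.* Suppose $f$ is heavy at $t_1<\dots<t_\tau$. By (a) and (b), $K_{t_\tau}(f)\subseteq K_{t_i}(f)\subseteq A+t_i$ for every $i$. This contradicts Lemma 5.

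*Many pairs are heavy at each $t$.* Fix one run of propagation from $D(t,A+t)$. A pair absent from the start has a core of size at most 1, so it is not heavy. Any other $f\in\mathrm{Rem}(t,A+t)$ is removed by some constraint. Let $E(f)$ be the set of pairs in the scope of that constraint that were already absent at that moment. Then $|E(f)|\le w$. Every fixpoint that lacks all of $E(f)$ also lacks $f$, so
$$K_t(f)\subseteq\bigcup_{f'\in E(f)}K_t(f').$$

Take $c\in A+t$ and start at $p_t$, whose core contains $c$ by (c). While the current pair $f$ is heavy, move to a pair of $E(f)$ whose core contains $c$. Each move goes back in the run, so the walk stops. It stops at a pair that belongs to $E(f)$ for some $f\in H_t$ and has a core smaller than $\tau^3$. Thus $A+t$ is covered by at most $w|H_t|$ sets of size less than $\tau^3$, and $|H_t|\ge N/(2w\tau^3)$.

Combining the two counts gives $\tau V\ge\sum_t|H_t|\ge N^2/(2w\tau^3)$, that is,
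$$Vw=\Omega(M^2/\log^4M).$$

For the first claim, take $B=2$ and the largest $m$ for which the construction fits in $n$ variables, lengthening the tail as needed. Then $M=\Theta(n/\log n)$. For the last claim, fix $m$ and take the largest $B$ that fits. Then $M=\Theta(n^{m/(m+1)})$. ∎

## 4 Incremental Propagation

A dedicated propagator may use arithmetic and data structures that a decomposition cannot imitate. We now allow any algorithm on a word RAM.

**Definition 3.** An *incremental propagator* is initialized from $n,y,len,h,z$, with all domains equal to $\{0,1\}$. It then receives a *branch*: a sequence of assignments to distinct variables, each to a value that still has a support. After each assignment it reports the values that have lost their support.

SETH [Impagliazzo and Paturi, 2001] states that for each $\delta>0$ there is a $\kappa$ such that $\kappa$-SAT on $\ell$ variables cannot be solved in $O(2^{(1-\delta)\ell})$ time.

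**Theorem 2.** *Assume SETH. For all $\varepsilon>0$ and $\gamma\ge1$ there is a constant $y$ such that no incremental propagator for WSF with this $y$ and $len=n$ has initialization time $O(n^\gamma)$ and processes every branch in total time $O(n^{2-\varepsilon})$.*

The difficulty is that shifts can only grow along a branch. The rows drift apart, so the position of a cell no longer identifies the column $a$ of Lemma 4. We let the low digits of each shift carry enough information to undo the drift on a few digits of $a$. This suffices to check a clause.

The other ingredients are known. We absorb the initialization by an unbalanced split of the variables, as Abboud and Vassilevska Williams [2014] do. Comparing an optimum with a moving baseline is usual for partially dynamic problems [Roditty and Zwick, 2011]. Our aligned cells nearly form an arithmetic progression; see Dudek et al. [2026] for progression detection in fine-grained reductions.

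*Proof.* We may assume $\varepsilon\le1$. Take $\kappa$ from SETH for $\delta=\varepsilon/(9\gamma)$, and set
$$g=\lceil4(\kappa+1)/\varepsilon\rceil,\qquad e=\binom g\kappa,\qquad m=g+\kappa,\qquad y=2m+e+2.$$
Suppose the propagator exists, and consider a $\kappa$-CNF formula on $\ell$ variables. Choose $2g$ disjoint groups of $\lfloor\ell/(4\gamma g)\rfloor$ variables. Together they contain $\ell'=\ell/(2\gamma)-O(1)$ variables. We enumerate the assignments of the other $\ell-\ell'$ variables, and decide each residual formula with one branch.

**Encoding.** Let $Q$ be the number of assignments of one group, so that $Q^{2g}=2^{\ell'}$. An assignment of the residual formula is a pair $\alpha,\beta\in\{0,\dots,Q-1\}^g$. List the $\kappa$-subsets of $\{0,\dots,g-1\}$ as $J_1,\dots,J_e$. Each clause depends only on $(\alpha_i,\beta_i)_{i\in J_r}$ for some $r$, and we give it to one such $r$.

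Let $B=(e+1)Q$ and $\mathrm{code}(\alpha)=\sum_{i=0}^{g-1}\alpha_iB^{\kappa+i}$. For $r\ge1$, let $\mathrm{hint}_r(\beta)$ be the number whose $\kappa$ digits in base $B$ are the $\beta_i$, $i\in J_r$, in order. Let $\mathrm{hint}_0(\beta)=0$. The shifts associated with $\beta$ are
$$\sigma_r(\beta)=r\cdot\mathrm{code}(\beta)+\mathrm{hint}_r(\beta).$$

The number $\mathrm{code}(\alpha)+\sigma_r(\beta)$ is formed without carries, since its $g$ high digits are $\alpha_i+r\beta_i<B$. In particular it is less than $M$. For $r\ge1$, its low digits reveal $\beta_i$ for $i\in J_r$. Subtracting $r\beta_i$ from the corresponding high digit then reveals $\alpha_i$.

In $T_0$, open exactly the cells of the form $\mathrm{code}(\alpha)$. In $T_r$, $r\ge1$, open cell $c$ iff this decoding of $c$ gives values in $\{0,\dots,Q-1\}$ that satisfy all the clauses given to $r$. By Lemma 4, under the shifts of $\beta$, the probe can take value 1 iff some $(\alpha,\beta)$ satisfies the residual formula.

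**The branch.** The shifts of $\beta$ require
$$s_r(\beta)=\mathrm{code}(\beta)+\mathrm{hint}_r(\beta)-\mathrm{hint}_{r-1}(\beta).$$
List the vectors $\beta$ by increasing code. Consecutive codes differ by at least $B^\kappa$. Every hint lies in $[0,B^\kappa/2)$, because $B\ge2Q$. Hence each $s_r$ starts at 0 and increases along the list.

The branch first assigns the fixed letters of the state for $\beta=0$. It then visits each $\beta$ in turn by setting further stars of the spacers to 0, and we read the domain of the current probe. The final state has a solution by Lemma 2, so every assigned value has a support. The residual formula is satisfiable iff some probe still has value 1 when it is read.

**Time.** We have $n=O(B^{m+1})=O(Q^{g(1+\varepsilon/4)})$. Therefore $n=O(2^{\ell'})$ and $n^{2-\varepsilon}=O(2^{(1-\varepsilon/4)\ell'})$. A branch can be generated in $n\cdot\mathrm{poly}(\ell)$ time.

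The parameters are the same for all residual formulas. We initialize once, in $O(2^{\ell/2})$ time, and undo the memory writes after each branch. The total time is
$$O(2^{\ell/2})+2^{\ell-\varepsilon\ell'/4}\,\mathrm{poly}(\ell)\le2^{(1-\varepsilon/(8\gamma))\ell}\,\mathrm{poly}(\ell).$$
This contradicts the choice of $\kappa$. ∎

The branch does not depend on the propagator's answers, so revealing all of it just after initialization does not help. The bound also holds if $z_c$ is a variable and we maintain only its smallest supported value. By the proof of Lemma 2, that value is $W-R$ minus the best bonus of a selection, which is all the reduction needs.

## 5 Matching Upper Bounds

**Theorem 3.** *For all parameters, DC on WSF can be enforced in $O(yn\log n)$ time, and hence in $O(yn^2\log n)$ time down a branch. Moreover, WSF has a complete decomposition into $O(yn^2\log^3n)$ clauses of at most three literals.*

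**Dynamic program.** Narodytska et al. index their table by cost. We make the routine change of indexing it by the number of intervals. Let $F_q(a)$ be the largest number of positions left uncovered by a cover of the prefix $[0,a)$ with at most $q$ intervals, or $-\infty$ if there is no such cover. Define $G_q(b)$ likewise for the suffix $[b,n)$.

Put $F_{-1}=-\infty$. For $q\ge0$ we have $F_q(0)=0$, and $F_q(i+1)$ is the maximum of

- $F_q(i)+1$, provided $0\in D(x_i)$, and
- $F_{q-1}(a)$, over the valid intervals $[a,i+1)$.

The recurrence for $G$ is symmetric. By Lemma 1, a value $v\in D(x_i)$ has a support iff one of the following holds, according to whether $i$ is covered.

- **(S1)** For some $0\le q<y$ and $a\le i<b$ with $b-a\le len$, we have $F_q(a)+G_{y-1-q}(b)\ge n-z$, and $[a,b)\setminus\{i\}$ has at most $h-1+v$ zeros.
- **(S2)** $v=0$, and $F_q(i)+1+G_{y-q}(i+1)\ge n-z$ for some $0\le q\le y$.

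**Windows.** Given bit vectors $P,P'$ and an integer $\theta$, let $\mathrm{Win}_\theta(P,P')_i$ be true iff there are $a\le i<b$ with $P_a=P'_b=1$, $b-a\le len$, and at most $\theta$ zeros in $[a,b)\setminus\{i\}$. We write $[\phi]$ for the truth value of $\phi$.

**Lemma 6.** *For each $\theta$ and $len$, a monotone circuit of size $O(n\log^3n)$ computes all the bits $\mathrm{Win}_\theta(P,P')_i$ from $P$, $P'$ and the bits $[1\in D(x_j)]$.*

The proof, in Appendix B, counts with sorting networks, as is usual for cardinality constraints [Eén and Sörensson, 2006].

*Proof of Theorem 3.* The valid intervals with a given end have consecutive starting points, found by binary search on prefix counts of zeros. A range-maximum tree therefore gives each entry of $F$ and $G$ in $O(\log n)$ time. Assigned variables are supported iff $F_y(n)\ge n-z$.

For an unassigned $x_i$, removing $i$ from $[a,b)$ does not change the number of zeros. So, for each $v,q,a$, we find the largest $b$ satisfying the inequalities of (S1) by a search in the tree of $G_{y-1-q}$. A sweep computes, for each $v$, the union of the resulting intervals. Condition (S2) is tested directly. All this takes $O(yn\log n)$ time.

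For the decomposition, we build a monotone circuit on the inputs $[v\in D(x_i)]$. It computes $[F_q(a)\ge t]$ and $[G_q(b)\ge t]$ for $0\le t\le n$, with negative thresholds replaced by 0. With $P_a=[F_{q-1}(a)\ge t]$, the bit $[F_q(i+1)\ge t]$ equals
$$\big([0\in D(x_i)]\wedge[F_q(i)\ge t-1]\big)\ \vee\ \mathrm{Win}_{h-1}(P,\mathbf 1)_i\ \vee\ \big([1\in D(x_i)]\wedge\mathrm{Win}_h(P,\mathbf 1)_i\big).$$
Condition (S1) is the disjunction, over $q$ and $t$, of
$$\mathrm{Win}_{h-1+v}\big([F_q\ge t],\,[G_{y-1-q}\ge n-z-t]\big)_i.$$
Condition (S2) needs $O(yn^2)$ gates in all. We use $O(yn)$ copies of the circuit of Lemma 6, so the total size is $O(yn^2\log^3n)$.

We translate the circuit into clauses as in [Bessiere et al., 2009]. The input $[v\in D(x_i)]$ becomes the literal $x_i=v$. Each gate gets a variable that implies the conjunction or disjunction of its two inputs. Finally, $x_i=v$ implies the output that reports a support for $v$.

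Every solution of WSF extends to a model, by evaluating the circuit on it. In any state, unit propagation falsifies each gate that evaluates to 0. It therefore removes every unsupported value and rejects every non-solution. ∎

## 6 Conclusion

For Boolean variables and $O(\log n)$ intervals, the smallest complete CNF decomposition of WeightedSpringyFocus has worst-case size $n^2$, up to polylogarithmic factors. Under SETH, 2 is also the best exponent for maintaining DC down a branch. Neither lower bound uses the limit $len$.

Two questions remain. When $y$ is unrestricted, our bounds on decomposition size range from about $n^2$ to about $n^3$. Also, our construction needs both the tolerance $h$, to shift the rows, and the total length, to align them. It gives no lower bound for SpringyFocus or WeightedFocus alone.

## Appendix

### A Proof of Lemma 5

Put each integer of $[0,N)$ in $A$ independently with probability $1/2$. Suppose that a set $T$ of $\tau$ shifts has $\tau^3$ elements common to all $A+t$, $t\in T$.

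Among these elements we can choose a set $C$ of size $\tau$ such that the $\tau^2$ differences $c-t$, with $c\in C$ and $t\in T$, are distinct. Indeed, choosing greedily, each chosen $c'$ excludes only the at most $\tau^2$ numbers $c'+t-t'$, and $(\tau-1)\tau^2<\tau^3$. All these differences lie in $A$.

There are at most $(NM)^\tau\le(M^2/2)^\tau$ pairs $(T,C)$ with distinct differences. For each, the probability that all differences lie in $A$ is at most $2^{-\tau^2}\le M^{-2\tau}$. The intersection property thus fails with probability at most $2^{-\tau}<1/2$. By symmetry, $|A|\ge N/2$ with probability at least $1/2$. Some $A$ therefore has both properties. ∎

### B Proof of Lemma 6

For each $i$, the best choice is the largest $a\le i$ with $P_a=1$ and the smallest $b>i$ with $P'_b=1$. Their existence is tested by prefix and suffix disjunctions. The length test is a special case of the test on zeros, with every position counted as a zero and $\theta=len-1$.

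By De Morgan's laws, it is enough to detect more than $\theta$ zeros with a circuit that is monotone in the bits $\neg P_a$, $\neg P'_b$ and $\zeta_j=[1\notin D(x_j)]$. Pad $n$ to a power of two, with $\zeta$, $P$ and $P'$ equal to 0 on the new positions. For a dyadic block $J=[l,r)$, let
$$\rho_J=|\{j<l:\ \zeta_j=1,\ P_a=0\text{ for all }j<a\le l\}|,$$
$$\lambda_J=|\{j\ge r:\ \zeta_j=1,\ P'_b=0\text{ for all }r\le b\le j\}|.$$
The bit we need for $i$ is $[\rho_J+\lambda_J>\theta]$ with $J=\{i\}$.

The *profile* of a number $\nu$ at $J$ consists of the bits $[\nu+u>\theta]$ for $0\le u<|J|$. We compute the profiles of $0$, $\rho_J$, $\lambda_J$ and $\rho_J+\lambda_J$, from the root downwards. At the root they are constants.

Suppose we have the profile of $\nu$ at $J$, and $|J|/2$ further bits with sum $\mu$. For $u<|J|/2$, we have $\mu+\nu+u>\theta$ iff bit $u+\mu$ of the profile is 1. The profile is nondecreasing, so this holds iff at least $|J|-u$ of all these $3|J|/2$ bits are 1. One sorting network [Batcher, 1968], with $O(|J|\log^2|J|)$ monotone gates, thus gives the profile of $\mu+\nu$ at a child of $J$.

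Consider the right child $J'=[p,r)$. We have $\lambda_{J'}=\lambda_J$ and $\rho_{J'}=\mu+\phi\rho_J$, where
$$\phi=\bigwedge_{l<a\le p}\neg P_a,\qquad \mu=\sum_{l\le j<p}\Big(\zeta_j\wedge\bigwedge_{j<a\le p}\neg P_a\Big).$$
The bit $\phi$ and the terms of $\mu$ need $O(|J|)$ gates. For $\nu\in\{0,\lambda_J\}$,
$$[\rho_{J'}+\nu+u>\theta]=[\mu+\nu+u>\theta]\ \vee\ \big(\phi\wedge[\mu+\rho_J+\nu+u>\theta]\big).$$
Four sorting networks therefore give the profiles at $J'$. The left child is symmetric. Each level of the tree costs $O(n\log^2n)$ gates, and there are $O(\log n)$ levels. ∎
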